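# How Much Publication Bias Can p-Hacking Undo?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a given effect size, p-hacking can reduce the bias created by selective publication. This paper determines how much it can reduce that bias across effect sizes. Suppose the probability of publication rises with the t-statistic by an overall factor of $\delta$. Without p-hacking, the bias integrated over effect sizes equals $\log\delta$ in standard-error units, whatever the shape of the publication rule. We prove that no way of raising estimates removes more than half of it, even if the researcher knows the true effect. The same holds for the $L^2$ norm of the bias, and in both cases one half is the best possible constant. Standard forms of fast and slow p-hacking remove none of the total: any reduction at one effect size is matched by an increase at smaller ones. Under two-sided selection, the net reduction from these practices is at most the logarithm of the factor by which they raise the publication rate of true nulls.

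## 1 Introduction

Journals favor significant results, and researchers respond by p-hacking. Both behaviors are usually thought to inflate published estimates. Cai, Pernoud, and Xu (2026), henceforth CPX, show that they can instead work against each other. A researcher who nudges an estimate over the significance threshold adds a barely significant result to the literature, and such results pull the published mean down. In the model of CPX, p-hacking therefore mitigates the bias at any fixed effect size once selection is strong enough. They read this as a hint that science may partly correct itself.

That finding leaves open how far the correction can go. It fixes the effect size, varies the strength of a threshold rule, and assumes particular researcher behavior. A journal, however, applies one rule to effects of every size, and little is known about how its authors p-hack. This paper bounds the correction for every one-sided publication rule, without a behavioral model.

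Let $b(\theta)$ be the bias of published estimates under selection alone when the true effect is $\theta$, and let $b_h(\theta)$ be the bias when researchers also p-hack. If publication probabilities rise from $1/\delta$ to $1$, then $\int b=\log\delta$. Our main result, Theorem 1, states that

$$
\int b_h(\theta)\,d\theta>\frac12\int b(\theta)\,d\theta
\qquad\text{and}\qquad
\int b_h(\theta)^2\,d\theta\ge\frac14\int b(\theta)^2\,d\theta ,
$$

and that neither constant can be improved. We assume only that p-hacking leaves the standard error unchanged and does not lower the estimate. The researcher may search adaptively over dependent analyses, fabricate results, or know $\theta$. If she also manipulates standard errors, the theorem applies to her t-statistic.

The researcher who approaches these bounds uses the true effect to decide how far to manipulate. Theorem 2 shows that more familiar behavior achieves no net correction. It covers independent redrawing with any stopping rule, as well as monotone searches over arbitrarily correlated analyses, each followed by manipulation of the estimate and the standard error. In these cases, which include the one-sided model of CPX, the bias accumulated below *every* effect size is at least as large with p-hacking as without it. The mitigation found by CPX is thus a transfer of bias from larger effects to smaller ones.

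Two further results complete the analysis. Under a threshold rule, raising estimates can never lower the worst-case bias (Proposition 3). Under two-sided selection, ordinary p-hacking can reduce total bias, but only by publishing more true nulls (Theorem 3).

Section 2 sets up the model. Sections 3 and 4 treat one- and two-sided selection, and Section 5 discusses implications and limits. All proofs are in the appendix.

### 1.1 Related Literature

First, we build on work about the joint effect of p-hacking and selection. CPX is the closest paper, and Friese and Frankenbach (2020) found mitigation earlier in simulations. Elliott, Kudrin, and Wüthrich (2025) study particular p-hacking schemes, and McCloskey and Michaillat (2024) adjust critical values for redrawing. The selection-only benchmark goes back to Hedges (1984); see also Andrews and Kasy (2019) and Frankel and Kasy (2022). Faridani (2026) shows that the distribution of published t-statistics gives no upper bound on exaggeration without strong assumptions. We show that the publication rule gives a lower bound.

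Second, the proofs use several classical tools. The benchmark formula is Gaussian integration by parts (Stein, 1981). Proposition 2 applies Slater's (1981) companion to Jensen's inequality. It reduces Theorem 1 to two integral inequalities for the risk premium of Pratt (1964), which are, to our knowledge, new. We prove them by interpolating along the heat flow, a standard method for Gaussian inequalities (Bakry, Gentil, and Ledoux, 2014). Lemma 5 extends the weak inequalities in Theorems 2 and 4(a) of CPX to researchers who learn, and our treatment of signs under two-sided selection is taken from their Lemma 1. Theorem 2 resembles Bode's (1945) sensitivity integral in control theory, where suppressing error at some frequencies amplifies it at others.

## 2 Setting

A researcher studies an effect $\theta\in\mathbb R$. We measure effects in units of the standard error of her initial estimate, and write $\phi$ and $\Phi$ for the standard normal density and distribution function. Events unfold in three steps.

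1. **(Initial draw)** She obtains an estimate $X_1\sim\mathcal N(\theta,1)$.
2. **(p-Hacking)** She reports an estimate $\hat X$ and a standard error $\hat\Sigma$, with t-statistic $\hat Z=\hat X/\hat\Sigma$. The distribution of the report given $X_1$ may depend on $\theta$ in any measurable way.
3. **(Publication)** The report is published ($D=1$) with probability $p(\hat Z)$.

**Publication rule.** Until Section 4, $p$ is any nondecreasing function with $p(-\infty)=1/\delta$ and $p(\infty)=1$, where $1<\delta<\infty$. It may be smooth or have many steps. The one-sided rule of CPX is the *threshold rule*, which equals $1$ for $z\ge t$ and $1/\delta$ for $z<t$.

**Model of p-hacking.** Our main theorem concerns the following class.

**Definition 1.** p-Hacking is *upward* if $\hat\Sigma=1$ and $\hat X\ge X_1$ almost surely, for every $\theta$.

If standard errors are manipulated but $\hat Z\ge X_1$, every statement about upward p-hacking holds with $\hat Z$ in place of $\hat X$. Theorems 2 and 3 allow manipulated standard errors and concern $\hat X$ itself.

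**Measures of bias.** The publication probabilities without and with p-hacking are $P(\theta)=\mathbb E_\theta\, p(X_1)$ and $P_h(\theta)=\mathbb E_\theta\, p(\hat Z)$. The corresponding mean published estimates are

$$
\gamma(\theta)=\frac{\mathbb E_\theta[X_1\,p(X_1)]}{P(\theta)},\qquad
\gamma_h(\theta)=\frac{\mathbb E_\theta[\hat X\,p(\hat Z)]}{P_h(\theta)},
$$

where $\gamma_h$ may equal $+\infty$. The biases are $b(\theta)=\gamma(\theta)-\theta$ and $b_h(\theta)=\gamma_h(\theta)-\theta$. Integrals without limits are over $\mathbb R$.

We call $\int b_h$ the *total bias*. To interpret it, consider a reader who adopts a policy with cost $y$ whenever the published mean exceeds $y$. When $b_h\ge0$, she adopts wrongly exactly when $\theta<y<\gamma_h(\theta)$. Total bias is the area of this set of pairs $(\theta,y)$. Her loss $y-\theta$, integrated over the same set, is $\frac12\int b_h^2$.

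## 3 One-Sided Selective Publication

### 3.1 Benchmark: Selection Alone

**Proposition 1.** *We have $b=(\log P)'>0$. Hence $\int_{-\infty}^{\bar\theta}b=\log(\delta P(\bar\theta))$ for every $\bar\theta$, and $\int b=\log\delta$.*

*Proof.* See Appendix A.1.

Moving the significance threshold, adding thresholds, or smoothing the rule changes where the bias falls. The total depends on $\delta$ alone.

### 3.2 Arbitrary p-Hacking

Define

$$
\Pi(x)=\int_0^x p(z)\,dz,\qquad
\beta(\theta)=\Pi^{-1}\big(\mathbb E_\theta\,\Pi(X_1)\big)-\theta .
$$

The function $\Pi$ is convex and strictly increasing. Thus $\theta+\beta(\theta)$ is the certainty equivalent of the honest estimate for a risk lover whose marginal utility is the publication rule.

**Proposition 2.** *Under upward p-hacking, $b_h(\theta)\ge\beta(\theta)>0$ for every $\theta$.*

*Proof.* See Appendix A.2.

The floor $\beta$ does not depend on what researchers do. At a particular $\theta$ it can be far below $b(\theta)$. Our main result says that this cannot happen in the aggregate.

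**Theorem 1.** *For every nondecreasing publication rule and every form of upward p-hacking:*

*(a) $\displaystyle\int b_h>\tfrac12\int b=\tfrac12\log\delta$.*

*(b) $\displaystyle\int b_h^2\ge\tfrac14\int b^2$.*

*(c) Both constants are sharp. There is a sequence of publication rules and upward p-hacking strategies along which $\int b_h\big/\int b\to\frac12$ and $\int b_h^2\big/\int b^2\to\frac14$.*

*Proof.* See Appendix A.3.

The Arrow–Pratt approximation explains the constant. It gives $\beta\approx p'/(2p)$, which integrates to $\frac12\log\delta$. The approximation can be very poor at each $\theta$, and for a threshold rule it is not even a function. Part (a) shows that its integral is nevertheless always a lower bound. The proof adds Gaussian noise to one side of the equation defining the certainty equivalent while removing noise from the other. This sweeps out the region $\theta<y<\theta+\beta(\theta)$ in half a unit of time, at a rate of at least $\log\delta$.

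In the example behind part (c), publication probabilities grow exponentially at rate $\alpha$ over a long range, so selection alone produces a bias close to $\alpha$. The researcher knows $\theta$ and raises low estimates to slightly more than $\theta+\alpha/2$. These moderately inflated reports are numerous enough to swamp the extreme honest ones. The example requires $\delta\to\infty$, and for a given rule the largest possible reduction may be well below one half.

### 3.3 Fast and Slow p-Hacking

We now restrict behavior. Following Simonsohn (2020) and CPX, the researcher first chooses among several estimates (fast p-hacking) and then manipulates the chosen one (slow p-hacking).

**Definition 2.** A *slow technology* turns a chosen estimate $x$ into a possibly random report whose distribution depends on $x$ alone. We require that $\hat X-x$ and $\hat Z-x$ be nonnegative and bounded by a constant, and that

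$$
q(x)=\mathbb E[p(\hat Z)\mid x]\qquad\text{and}\qquad T(x)=\mathbb E[\hat X\,p(\hat Z)\mid x]\big/q(x)
$$

be nondecreasing.

Note that $q\ge p$, $q(-\infty)=1/\delta$, and $T(x)\ge x$. Reporting $(x,1)$ unchanged is a slow technology.

**Definition 3.** We consider two ways of choosing the estimate.

(i) *Sequential redrawing.* The researcher draws $X_1,X_2,\dots$ independently from $\mathcal N(\theta,1)$, stops at an almost surely finite time, and applies a fixed slow technology to the largest draw. Her decision to stop may depend on past draws, on independent randomization, and on $\theta$.

(ii) *Monotone search.* The researcher has $n$ analyses $X_1,\dots,X_n$, jointly normal with mean $\theta$, unit variances, and any correlation matrix. She chooses analysis $j$ with probability $\pi_j(X_1,\dots,X_n)$ and applies a slow technology to it. Each $\pi_j$ is nonincreasing in $x_i$ for $i\ne j$ and vanishes when $x_j<x_1$. The number $n$, the correlations, the functions $\pi_j$, and the technology may depend on a random type, but not on $\theta$. The distribution of types does not depend on $\theta$ either.

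Case (i) allows any costs of redrawing and any learning about $\theta$. Case (ii) allows heterogeneous researchers who reanalyze one dataset. It includes reporting the best analysis, and reporting the first significant analysis with the best one as a fallback.

The optimal strategy in the one-sided model of CPX (their Proposition 6) belongs to both cases. Their Lemma 2 shows that the manipulation is a slow technology. Moreover, given the value of draw $j$, that draw is chosen exactly when the other draws satisfy certain upper bounds.

**Theorem 2.** *Under sequential redrawing or monotone search, $b_h\ge0$ and*

$$
\int_{-\infty}^{\bar\theta}b_h(\theta)\,d\theta\ \ge\ \int_{-\infty}^{\bar\theta}b(\theta)\,d\theta
\qquad\text{for every }\bar\theta\in(-\infty,\infty].
$$

*In particular, total bias is at least $\log\delta$. Under sequential redrawing, it is strictly larger if $T(x)>x$ on a set of positive measure. It equals $\log\delta$ if there are no redraws and only standard errors are manipulated.*

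*Proof.* See Appendix A.4.

Writing a weight function as an integral of its upper level sets gives $\int w\,b_h\ge\int w\,b$ for every nonincreasing $w\ge0$. So these practices cannot help a reader who puts weakly more weight on the bias at smaller effects.

Slow p-hacking replaces the rule $p$ with a more lenient rule $q$ that has the same two limits. By Proposition 1, this moves bias toward smaller effects and preserves the total. Raising estimates and hiding draws can only add to it. In the model of CPX, $T(x)>x$ on an interval, so p-hacking strictly increases total bias for every finite $\delta>1$.

### 3.4 Threshold Rules

For the threshold rule, we can say exactly where mitigation is possible.

**Proposition 3.** *Under the threshold rule, $b$ has a unique maximizer $\theta^*$, characterized by $\gamma(\theta^*)=t$.*

*(a) If $\theta\le\theta^*$, all upward p-hacking has $b_h(\theta)\ge b(\theta)$. In particular, $\sup b_h\ge\sup b$.*

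*(b) If $\theta>\theta^*$, some upward p-hacking has $b_h(\theta)<b(\theta)$.*

*(c) For any integrable distribution of $X_1$, normal or not, upward p-hacking with $\gamma_h\le t$ has $\gamma_h\ge\gamma$.*

*Proof.* See Appendix A.5.

For example, take $t=1.96$ and $\delta=12$, about the value CPX estimate for the literature on nudges. Then $\theta^*\approx0.99$, so upward p-hacking can help only when the true effect exceeds about one standard error. As $\delta$ grows, $\theta^*$ falls below any fixed effect size. This is why strong selection can permit mitigation at each fixed $\theta$ without permitting it at all $\theta$ at once.

Part (c) gives a check that does not require $\delta$ or the distribution of effects. If a literature's mean published t-statistic is at most $t$, then p-hacking that raises t-statistics has not lowered that mean.

### 3.5 Heterogeneous Effects

The results also apply to the mean of a heterogeneous literature. Suppose studies share a unit standard error and have effects $\Theta\sim\mathcal N(m,\tau^2)$. Let $b(m)$ and $b_h(m)$ now denote the mean of all published estimates minus $m$, and integrate over $m$.

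**Corollary 1.** *Proposition 1, Theorem 1, and the monotone-search case of Theorem 2 hold for these biases. In the integral formulas, $\log$ is replaced by $(1+\tau^2)\log$, and $b=(1+\tau^2)(\log P)'$.*

*Proof.* See Appendix A.6.

## 4 Two-Sided Selective Publication

In this section $p$ is even and nondecreasing in $|z|$, with values in $[1/\delta,1]$ and $p(\infty)=1$. The researcher draws independent estimates and stops at an almost surely finite time. Her decision to stop may depend on the absolute values of past draws, on independent randomization, and on $\theta$.

She then manipulates the draw that is largest in absolute value, with a technology that does not depend on $\theta$. With $q$ and $T$ defined as before, we assume that $q\ge p$ is even and nondecreasing in $|x|$. We also assume that $T$ is odd and nondecreasing, with $T(x)-x$ nonnegative and bounded for $x>0$. The two-sided strategy of CPX (their Proposition 5) satisfies these conditions. By symmetry, we consider $\theta\ge0$.

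**Theorem 3.** *For every $\bar\theta>0$,*

$$
\int_0^{\bar\theta}\big(b(\theta)-b_h(\theta)\big)\,d\theta\ \le\ \log\frac{P_h(0)}{P(0)} .
$$

*If there are no redraws and only standard errors are manipulated, the left side converges to the right side as $\bar\theta\to\infty$.*

*Proof.* See Appendix A.7.

Bias is again pushed toward smaller effects, but magnitudes end at zero, where the displaced bias appears as additional published nulls. CPX caution that their results do not address false positives. Theorem 3 links the two outcomes: reducing total bias by $M$ requires publishing true nulls at least $e^M$ times as often.

## 5 Conclusion

Under one-sided selection, p-hacking is a limited corrective for publication bias. Redrawing and monotone search, with or without manipulation, remove none of the total bias. Even a researcher who knows the truth and raises estimates with the aim of helping readers removes less than half. As long as the ratio $\delta$ is unchanged, no choice of significance thresholds escapes these bounds.

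The bounds aggregate over effect sizes, so they do not cap mitigation in a single literature. In particular, they are consistent with the 54% reduction that CPX estimate for nudges. We also leave two questions open: the sharp constant for worst-case bias under general nondecreasing rules, and the effect of unrestricted p-hacking under two-sided selection.

## Appendix A Proofs of Main Results

Throughout, $\varepsilon$ is a standard normal variable.

### A.1 Proof of Proposition 1

For any bounded measurable $f$, differentiating $\int f(x)\phi(x-\theta)\,dx$ gives

$$
\frac{d}{d\theta}\,\mathbb E_\theta f(X_1)=\mathbb E_\theta\big[(X_1-\theta)f(X_1)\big]. \tag{1}
$$

Taking $f=p$ yields $b=P'/P$. Also $P'(\theta)=\int\phi(x-\theta)\,dp(x)>0$, $P(-\infty)=1/\delta$, and $P(\infty)=1$. ∎

### A.2 Proof of Proposition 2

Because $\Pi$ is convex and not affine, and $X_1$ has full support, Jensen's inequality gives $\beta>0$. If $\gamma_h=\infty$, there is nothing more to prove. Otherwise $\hat X$ is integrable. Since $p(x)$ is a subgradient of $\Pi$ at $x$,

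$$
\Pi(\gamma_h)\ge\Pi(\hat X)+(\gamma_h-\hat X)\,p(\hat X).
$$

The last term has mean zero by the definition of $\gamma_h$. Hence $\Pi(\gamma_h)\ge\mathbb E_\theta\Pi(\hat X)\ge\mathbb E_\theta\Pi(X_1)=\Pi(\theta+\beta(\theta))$. ∎

### A.3 Proof of Theorem 1

By Proposition 2, it suffices to prove (a) and (b) with $\beta$ in place of $b_h$.

**Coordinates.** For $r\in[0,1]$, let

$$
u_r(x)=\mathbb E\,\Pi(x+\sqrt r\,\varepsilon),\qquad p_r(x)=\mathbb E\,p(x+\sqrt r\,\varepsilon).
$$

For $r>0$ these are smooth in $(r,x)$, with $u_r'=p_r$ and $\partial_r u_r=\frac12p_r'>0$. The function $p_r$ increases from $1/\delta$ to $1$, so $u_r$ is an increasing bijection of $\mathbb R$. Define

$$
x_r=u_r^{-1},\qquad a_r(v)=p_r(x_r(v)),\qquad b_r=p_r'/p_r .
$$

Note that $b_1=b$. Implicit differentiation gives

$$
x_r'=\frac1{a_r},\qquad a_r'=b_r(x_r)>0,\qquad \partial_r x_r=-\frac12a_r' . \tag{2}
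$$

For $s\in(0,\frac12)$, we use the following functions of $v$:

$$
a=a_{1-s},\quad c=a_s,\quad k=\frac ac,\quad z=\frac{(k-1)^2}{k},\quad \Delta=x_s-x_{1-s},\quad J=\frac12\Big(\frac{a'}c+\frac{c'}a\Big).
$$

Both $a$ and $c$ increase from $1/\delta$ to $1$, so $k\to1$ as $v\to\pm\infty$. Using $(1/k)'=c'/a-a'/(ka)$ and $k+1/k=2+z$, we obtain

$$
J=\frac12\Big(\frac1k\Big)'+\Big(1+\frac z2\Big)\frac{a'}a,\qquad \Delta'=\frac{k-1}a . \tag{3}
$$

**Lemma 1.** *We have $0<\Delta(v)<\beta(x_{1-s}(v))$, and*

$$
\int\beta\ \ge\int_0^{1/2}\!\!\int J\,dv\,ds,\qquad
\frac12\int\beta^2\ \ge\int_0^{1/2}\!\!\int\Delta J\,dv\,ds .
$$

*Proof.* Consider the smooth map $(s,v)\mapsto(\theta,y)=(x_{1-s}(v),x_s(v))$ on $(0,\frac12)\times\mathbb R$. Its values satisfy $u_{1-s}(\theta)=u_s(y)=v$. For fixed $(\theta,y)$, the difference $u_{1-s}(\theta)-u_s(y)$ strictly decreases in $s$. So $(\theta,y)$ determines $s$ and then $v$, and the map is injective.

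Because $u_r$ strictly increases in $r$, we have $u_s(\theta)<u_s(y)$ and $\Pi(y)<v<u_1(\theta)=\Pi(\theta+\beta(\theta))$. The image therefore lies in the region $\theta<y<\theta+\beta(\theta)$.

By (2), the partial derivatives in $s$ and $v$ are $(a'/2,-c'/2)$ and $(1/a,1/c)$, so the Jacobian is $J>0$. Integrating $1$ and $y-\theta$ over the image and changing variables gives the two inequalities. ∎

**Part (a).** By (3),

$$
\int J\,dv=\log\delta+\frac12\int z\,\frac{a'}a\,dv\ \ge\ \log\delta .
$$

If this inequality is strict for every $s$, Lemma 1 gives $\int\beta>\frac12\log\delta$. Otherwise $k\equiv1$ for some $s$. Then $\Delta$ is a positive constant by (3), and Lemma 1 gives $\int\beta=\infty$.

**Part (b).** We need three more lemmas.

**Lemma 2.** *Wherever $k>1$, we have $\Delta a'\ge z/2$.*

*Proof.* Let $\theta=x_{1-s}(v)$ and $y=x_s(v)$. Let $Y\sim\mathcal N(\theta,1-2s)$ have density $f$ and survival function $S$. Let $\nu$ be the measure with density $p_s'$ on $(y,\infty)$. By convexity,

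$$
u_s(Y)\ge u_s(y)+c\,(Y-y)+\int(Y-x)^+\,\nu(dx).
$$

Since $\mathbb E\,u_s(Y)=u_{1-s}(\theta)=u_s(y)$, this implies $c\Delta\ge\int\mathbb E(Y-x)^+\,\nu(dx)$. We also have

$$
aa'=\mathbb E\,p_s'(Y)\ge\int f\,d\nu,\qquad
0<a-c=\mathbb E[p_s(Y)-p_s(y)]\le\int S\,d\nu .
$$

For $x>y>\theta$, the density $f$ decreases on $[x,\infty)$, so

$$
f(x)\,\mathbb E(Y-x)^+=f(x)\int_x^\infty S\ \ge\int_x^\infty fS=\tfrac12S(x)^2 .
$$

The Cauchy–Schwarz inequality now gives $c\Delta\cdot aa'\ge\frac12(\int S\,d\nu)^2\ge\frac12(a-c)^2$. Divide by $ac$. ∎

**Lemma 3.** *For $k>0$ and $z=(k-1)^2/k$,*

$$
k\log k-k+1\ \le\ \frac z2+\frac{z^2}4\,\mathbf 1\{k>1\}+(\sqrt k-1)^2 .
$$

*Proof.* For $k\le1$, Taylor's theorem at $1$ bounds the left side by $z/2$. For $k>1$, put $w=\sqrt k$ and $\mu=(1+1/w)^2$, so that $z=\mu(w-1)^2$. Since $\log k\le w-1/w$, the left side is at most $(w-1)^2(w+1)$. It thus suffices to show that $\mu/2+\mu^2(w-1)^2/4\ge w$. Using $x^2/4\ge x-1$,

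$$
\frac\mu2+\frac{\mu^2(w-1)^2}4\ \ge\ \mu\Big(w-\frac12\Big)-1=w+\frac12\Big(1-\frac1{w^2}\Big)\ \ge\ w .\qquad∎
$$

The third lemma is an inequality of Hardy's type. Let $\Omega(r)=\int_0^r\min(\rho,1-\rho)\,d\rho$.

**Lemma 4.** *If $g$ is continuously differentiable on $(0,1)$, then*

$$
\int_0^{1/2}\big(g(s)-g(1-s)\big)^2ds\ \le\ 8\int_0^1\Omega(r)\,g'(r)^2\,dr .
$$

*Proof.* By the Cauchy–Schwarz inequality,

$$
\big(g(s)-g(1-s)\big)^2\le2\big(s^{-1/2}-(1-s)^{-1/2}\big)\int_s^{1-s}r^{3/2}g'(r)^2\,dr .
$$

After integrating over $s$, the coefficient of $g'(r)^2$ is $4r^{3/2}(\sqrt r+\sqrt{1-r}-1)$. This is at most $4r^{3/2}\sqrt{r(1-r)}$, because $(1-\sqrt r)(1-\sqrt{1-r})\ge0$. For $r\le\frac12$, it is therefore at most $4r^2=8\Omega(r)$. For $r\ge\frac12$, it is at most $2r\le2-4(1-r)^2=8\Omega(r)$. ∎

*Step 1: Reduction.* We may assume that $p$ is constant on each side of a bounded interval. To see this, let $p^{(n)}(x)=p(\max(-n,\min(x,n)))$, and mark the associated objects with the same superscript. The ratio $\rho=p/p^{(n)}$ is nondecreasing, so for all $x$ and $y$,

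$$
\Pi(x)-\Pi(y)\ge\rho(y)\big(\Pi^{(n)}(x)-\Pi^{(n)}(y)\big).
$$

Setting $x=X_1$ and $y=\theta+\beta^{(n)}(\theta)$ and taking expectations gives $\beta\ge\beta^{(n)}$. Also $b^{(n)}\to b$ pointwise. By Fatou's lemma, the result for all large $n$ implies the result for $p$. Rescaling $p^{(n)}$ to have upper limit $1$ changes neither $b^{(n)}$ nor $\beta^{(n)}$.

Under this assumption, $u_r-\Pi$, $p_r-p$, and all $x$-derivatives of $p_r$ decay faster than any exponential as $|x|\to\infty$. The decay is uniform for $r$ in compact subsets of $(0,1]$. Consequently $\Delta$, $k-1$, $a'$, and $c'$ decay in the same way as $|v|\to\infty$. This justifies the differentiations under the integral below and makes all boundary terms vanish.

*Step 2: Energy identities.* Let $\mathcal E(r)=\int b_r^2\,dx$ and $g_r=a_r^{-1/2}$. The heat equation gives $\partial_r\log p_r=\frac12(b_r'+b_r^2)$, and hence $\partial_rb_r=\frac12b_r''+b_rb_r'$. It follows that

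$$
\int(\log p_{1-s}-\log p_s)\,dx=\frac12\int_s^{1-s}\mathcal E(r)\,dr,\qquad
\mathcal E'(r)=-\int(b_r')^2\,dx . \tag{4}
$$

By (2), $\partial_r(1/a_r)=-\frac12a_r''=-\frac12b_r'(x_r)/a_r$, so $\partial_rg_r=-\frac14b_r'(x_r)\,g_r$. Substituting $x=x_r(v)$ in (4) gives

$$
-\mathcal E'(r)=16\int(\partial_rg_r)^2\,dv . \tag{5}
$$

*Step 3: A bound for each $s$.* By (3), $\int\Delta J\,dv$ is the sum of three terms. Integrating the first by parts,

$$
\frac12\int\Delta\Big(\frac1k\Big)'dv=\frac12\int\Delta'\Big(1-\frac1k\Big)dv=\int\frac z{2a}\,dv .
$$

For the second, integration by parts gives

$$
\int\Delta\,\frac{a'}a\,dv=\int\Big(\frac1a-\frac1c\Big)\log a\,dv
=\int\Big(\frac{\log a}a-\frac{\log c}c\Big)dv-\int\frac{k\log k}a\,dv .
$$

In the first integral on the right, restrict to $[-V,V]$ and substitute $x=x_{1-s}(v)$ and $x=x_s(v)$ in its two parts. The endpoints of the resulting integrals differ by $\Delta(\pm V)\to0$, and the integrands are bounded. The limit is therefore $\int(\log p_{1-s}-\log p_s)\,dx$. Using (4) and $\int(k-1)/a\,dv=\int\Delta'\,dv=0$, we get

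$$
\int\Delta\,\frac{a'}a\,dv=\frac12\int_s^{1-s}\mathcal E(r)\,dr-\int\frac{k\log k-k+1}a\,dv .
$$

The third term has a nonnegative integrand, so Lemma 2 gives

$$
\frac12\int\Delta z\,\frac{a'}a\,dv\ \ge\int\frac{z^2}{4a}\,\mathbf 1\{k>1\}\,dv .
$$

Now add the three terms and apply Lemma 3. Since $(\sqrt k-1)^2/a=(g_s-g_{1-s})^2$,

$$
\int\Delta J\,dv+\int(g_s-g_{1-s})^2\,dv\ \ge\ \frac12\int_s^{1-s}\mathcal E(r)\,dr . \tag{6}
$$

*Step 4: Integration over $s$.* Let $H=-\frac12\int_0^1\Omega(r)\,\mathcal E'(r)\,dr\ge0$. Write $\mathcal E(r)=\mathcal E(1)-\int_r^1\mathcal E'$. By Tonelli's theorem, the right side of (6) integrates over $s\in(0,\frac12)$ to

$$
\frac12\int_0^1\min(r,1-r)\,\mathcal E(r)\,dr=\frac18\mathcal E(1)+H .
$$

This is finite because $\mathcal E(r)\le(\sup b_r)\log\delta=O(r^{-1/2})$.

On the left side of (6), the first term integrates to at most $\frac12\int\beta^2$ by Lemma 1. For the second, apply Lemma 4 to $r\mapsto g_r(v)$ for each $v$. By (5), that term integrates to at most $H$. Cancelling $H$ leaves

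$$
\frac12\int\beta^2\ \ge\ \frac18\mathcal E(1)=\frac18\int b^2 .
$$

**Part (c).** Let $\alpha>0$ and $I=[-\alpha^2,0]$. Let $p(x)=e^{\alpha x}$ on $I$, extended continuously by constants, so that $\log\delta=\alpha^3$. Since $\log p$ is $\alpha$-Lipschitz, $b\le\alpha$. Moreover, $P(0)\ge\frac12$ and $\delta P(-\alpha^2)\le\mathbb E\,e^{\alpha\varepsilon^+}\le2e^{\alpha^2/2}$. Proposition 1 then gives

$$
\int_{\mathbb R\setminus I}b\le\frac{\alpha^2}2+2\log2,\qquad \int_{\mathbb R\setminus I}b^2=O(\alpha^3).
$$

By the Cauchy–Schwarz inequality, $\int b^2\ge\alpha^{-2}\big(\int_Ib\big)^2=\alpha^4-O(\alpha^3)$.

Put $h=\alpha/2+1$. Let the researcher report $\hat X=\max(X_1,\theta+h)$ when $\theta\in I$, and $\hat X=X_1$ otherwise. For $\theta\in I$, we have $P_h(\theta)\ge p(\theta+h)$, so

$$
b_h(\theta)-h=\frac{\mathbb E[(\varepsilon-h)^+p(\theta+\varepsilon)]}{P_h(\theta)}
\le\mathbb E\big[(\varepsilon-h)^+e^{\alpha(\varepsilon-h)}\big]
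=e^{-\alpha}\,\mathbb E\Big(\varepsilon+\frac\alpha2-1\Big)^+\le1 .
$$

Hence $\int b_h\le\alpha^3/2+O(\alpha^2)$ and $\int b_h^2\le\alpha^4/4+O(\alpha^3)$. Letting $\alpha\to\infty$ and using (a) and (b) proves (c). ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *Let $Y_1,Y_2,\dots$ be i.i.d. and adapted to a filtration $(\mathcal F_n)$, with $Y_{n+1}$ independent of $\mathcal F_n$. Let $M_n=\max_{j\le n}Y_j$, and let $N\ge1$ be an almost surely finite stopping time. Suppose $T$ and $q$ are nondecreasing, $q$ takes values in $[1/\delta,1]$, and $T(Y_1)$ is integrable. Then*

$$
\frac{\mathbb E[T(M_N)\,q(M_N)]}{\mathbb E\,q(M_N)}\ \ge\ \gamma_s:=\frac{\mathbb E[T(Y_1)\,q(Y_1)]}{\mathbb E\,q(Y_1)} .
$$

*Proof.* Let $G=(T-\gamma_s)q$, so that $\mathbb E\,G(Y_1)=0$. We claim that

$$
\mathbb E\big[(G(Y_1)-G(x))\,\mathbf 1\{Y_1>x\}\big]\ge0\qquad\text{for every }x .
$$

If $G(x)\ge0$, this holds because $G$ is nondecreasing on $[x,\infty)$. If $G(x)<0$, then $G$ is negative at all points up to $x$. In that case $\mathbb E[G(Y_1)\mathbf 1\{Y_1>x\}]\ge\mathbb E\,G(Y_1)=0$, and the claim again follows.

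Thus $G(M_n)$ is a submartingale, and $\mathbb E\,G(M_{N\wedge n})\ge0$. The positive part of $G(M_{N\wedge n})$ is nondecreasing in $n$, and its negative part is at most $(\gamma_s-T(Y_1))^+$. Monotone and dominated convergence give $\mathbb E\,G(M_N)\ge0$. ∎

**Part 1: Sequential redrawing.** Let $P_s(\theta)=\mathbb E_\theta\,q(X_1)$. Applying Lemma 5 at each $\theta$, and then (1),

$$
b_h(\theta)\ \ge\ (\log P_s)'(\theta)+\frac{\mathbb E_\theta[(T(X_1)-X_1)\,q(X_1)]}{P_s(\theta)},
$$

with equality if there are no redraws. Both terms on the right are nonnegative. Since $P_s(-\infty)=1/\delta$ and $P\le P_s\le1$, the first term integrates over $(-\infty,\bar\theta]$ to $\log(\delta P_s(\bar\theta))\ge\log(\delta P(\bar\theta))$. Over $\mathbb R$, it integrates to $\log\delta$.

The second term is positive at every $\theta$ if $T(x)>x$ on a set of positive measure. It vanishes if only standard errors are manipulated. With Proposition 1, this proves all claims for this case.

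**Part 2: Monotone search.** Let $\omega$ denote the type, $K$ the index of the chosen analysis, and $q_\omega$ the function $q$ of type $\omega$. We have $\hat X\ge X_K\ge X_1$. Since $q_\omega$ is nondecreasing,

$$
\mathbb E_\theta[(X_K-\theta)\,q_\omega(X_K)\mid\omega]\ \ge\ q_\omega(\theta)\,\mathbb E_\theta[X_K-\theta\mid\omega]\ \ge\ 0 ,
$$

so $b_h\ge0$. Moreover, $P(\theta)\le P_h(\theta)\le\mathbb E_\theta\,q_\omega(\max_jX_j)$. By dominated convergence, $P_h(\theta)\to1/\delta$ as $\theta\to-\infty$.

Conditional on $\omega$ and $X_j=x$, the other analyses can be written as

$$
X_i=\rho_{ij}\,x+(1-\rho_{ij})\,\theta+\xi_i .
$$

Here $\rho_{ij}\le1$ is the correlation, and the law of $(\xi_i)_{i\ne j}$ does not depend on $(x,\theta)$. Since $\pi_j$ is nonincreasing in the other analyses, $\mathbb E_\theta[\pi_j\mid\omega,X_j=x]$ is nonincreasing in $\theta$. So is

$$
W(x,\theta)=\mathbb E_\omega\Big[q_\omega(x)\sum_j\mathbb E_\theta[\pi_j\mid\omega,X_j=x]\Big].
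$$

The density of $X_K$ given publication is $\phi(x-\theta)W(x,\theta)/P_h(\theta)$. For $r>0$, it follows that

$$
\begin{aligned}
P_h(\theta-r)&\ge\int\phi(x-\theta+r)\,W(x,\theta)\,dx\\
&=P_h(\theta)\,\mathbb E_\theta\big[e^{-r(X_K-\theta)-r^2/2}\mid D=1\big]
\ \ge\ P_h(\theta)\,e^{-rb_h(\theta)-r^2/2}.
\end{aligned}
$$

The last step uses Jensen's inequality and $\hat X\ge X_K$. Take logarithms, divide by $r$, and integrate over $[\theta_0,\bar\theta]$:

$$
\int_{\theta_0}^{\bar\theta}b_h+\frac r2(\bar\theta-\theta_0)
\ \ge\ \frac1r\int_{\bar\theta-r}^{\bar\theta}\log P_h-\frac1r\int_{\theta_0-r}^{\theta_0}\log P_h
\ \ge\ \log P(\bar\theta-r)-\sup_{\theta\le\theta_0}\log P_h(\theta).
$$

Letting $r\to0$ and then $\theta_0\to-\infty$ gives $\int_{-\infty}^{\bar\theta}b_h\ge\log(\delta P(\bar\theta))$. By Proposition 1, this is the claim for finite $\bar\theta$. The case $\bar\theta=\infty$ follows by monotone convergence. ∎

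### A.5 Proof of Proposition 3

Under the threshold rule,

$$
b(\theta)=\frac{(\delta-1)\,\phi(\theta-t)}{1+(\delta-1)\,\Phi(\theta-t)},\qquad\text{so}\qquad b'(\theta)=b(\theta)\,\big(t-\gamma(\theta)\big).
$$

Also $\gamma'(\theta)=\operatorname{Var}_\theta(X_1\mid D=1)>0$, and $b$ is bounded. Hence $\gamma$ crosses $t$ exactly once, at the unique maximizer $\theta^*$ of $b$.

Let $G_y(x)=(x-y)\,p(x)$. This function increases on each side of $t$ and jumps by $(1-1/\delta)(t-y)$ at $t$. For $y\le t$ it is therefore increasing, and $\mathbb E\,G_y(\hat X)\ge\mathbb E\,G_y(X_1)$. Taking $y=\gamma$ makes the right side zero and proves (a). Taking $y=\gamma_h$ makes the left side zero and proves (c).

For (b), we have $\gamma>t$. Then $G_\gamma(t)<G_\gamma(x)$ whenever $0<t-x<(\delta-1)(\gamma-t)$. Raising exactly these estimates to $t$ gives $\mathbb E\,G_\gamma(\hat X)<0$, that is, $\gamma_h<\gamma$. ∎

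### A.6 Proof of Corollary 1

Let $\sigma^2=1+\tau^2$. Across the literature, $X_1\sim\mathcal N(m,\sigma^2)$. Under monotone search, the analyses of each type are jointly normal with mean $m$, variance $\sigma^2$, and correlations $(\rho_{ij}+\tau^2)/\sigma^2$.

Divide $m$, all estimates, and all t-statistics by $\sigma$, and replace $p$ with $p(\sigma\,\cdot)$. This gives the setting of Section 2 with the same $\delta$, and it preserves Definitions 1, 2, and 3(ii). Returning to the original units multiplies integrated biases by $\sigma^2$ and integrated squared biases by $\sigma^3$. ∎

### A.7 Proof of Theorem 3

Fix $\theta\ge0$. Condition on the absolute values of all draws and on the researcher's randomization. These determine which draw is chosen, and the sign of $X_j$ has conditional mean $\tanh(\theta|X_j|)$. Let $M$ be the absolute value of the chosen draw, and let $\tilde T(y)=T(y)\tanh(\theta y)$ for $y\ge0$. Then

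$$
\gamma_h(\theta)=\frac{\mathbb E_\theta[\tilde T(M)\,q(M)]}{\mathbb E_\theta\,q(M)} .
$$

The function $\tilde T$ is nondecreasing, and $\tilde T(y)\ge y\tanh(\theta y)$. Let $P_s(\theta)=\mathbb E_\theta\,q(X_1)$. Applying Lemma 5 with $Y_j=|X_j|$, and then (1),

$$
\gamma_h(\theta)\ \ge\ \frac{\mathbb E_\theta\big[|X_1|\tanh(\theta|X_1|)\,q(X_1)\big]}{P_s(\theta)}
=\frac{\mathbb E_\theta[X_1\,q(X_1)]}{P_s(\theta)}
=\theta+(\log P_s)'(\theta).
$$

By (1), we also have $b=(\log P)'$. Since $P\le P_s\le P_h$,

$$
\int_0^{\bar\theta}(b-b_h)\ \le\ \log\frac{P(\bar\theta)}{P_s(\bar\theta)}+\log\frac{P_s(0)}{P(0)}\ \le\ \log\frac{P_h(0)}{P(0)} .
$$

If there are no redraws and only standard errors are manipulated, then $P_h=P_s$ and the first inequality is an equality. Both $P(\bar\theta)$ and $P_s(\bar\theta)$ tend to $1$ as $\bar\theta\to\infty$, which proves the last claim. ∎
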